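# A Short Proof of the Bicriteria Tradeoff for the Node-Cost Budget Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the node-cost budget problem, the vertices of an undirected $n$-vertex graph have non-negative costs and profits, and one seeks a most profitable connected set that contains a given root and fits a given budget. Rabani and Scalosub gave, for every $\varepsilon\in(0,1]$, a polynomial time algorithm that spends at most $1+\varepsilon$ times the budget and collects an $\Omega(\varepsilon/\log n)$ fraction of the optimal profit. We give a short, self-contained proof of their theorem. It replaces the linear program, the tree packing and the underlying primal-dual algorithm by a greedy procedure that merges and discards clusters.

## 1 Introduction

An instance of the *Node-Cost Budget Problem (BP)* consists of an undirected graph $G=(V,E)$ on $n$ vertices, non-negative rational costs $c(v)$ and profits $\pi(v)$, a root $r$, and a budget $B\ge c(r)$. A solution is a connected set of vertices containing $r$. Let $\mathrm{OPT}$ be the largest profit of a solution of cost at most $B$. A solution is *$(\alpha,\beta)$-approximate* if its cost is at most $\alpha B$ and its profit is at least $\mathrm{OPT}/\beta$. The unrooted version reduces to this one by trying every root.

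### 1.1 Our Results

We give a new proof of the theorem of Rabani and Scalosub [1] that BP has a polynomial time $(1+\varepsilon,O(\frac1\varepsilon\log n))$-approximation for every $\varepsilon\in(0,1]$. Our algorithm is deterministic, and its profit ratio is $48(\lceil\log_2 n\rceil+1)/\varepsilon$. The proof invokes no earlier result beyond the computation of shortest paths.

The algorithm passes through $O(\log n)$ distance scales. At each scale it discards clusters whose scaled profit exceeds their cost by too little, and merges clusters that lie near a common vertex. A potential function shows that the clusters meeting an optimal solution lose only $O(B)$ per scale in total, so one cluster survives. We cut it into cheap pieces and attach the best piece to the root. A single lemma on covering a tree gives both the bound per scale and the final cutting step.

Like the theorem of [1], our guarantee is relative to the integral optimum. We do not reprove the tree packing theorem used there.

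### 1.2 Related Work

Guha, Moss, Naor and Schieber [2] posed BP and gave a $(2,O(\log^2 n))$-approximation. Moss and Rabani [3] obtained $(2,O(\log n))$. They solve a linear program and convert its solution into a packing of trees, using a primal-dual algorithm for the prize-collecting Steiner tree problem. Rabani and Scalosub [1] apply this method and a trimming procedure to $\Theta(n/\varepsilon)$ auxiliary instances, derived from a recursive partition of an optimal solution.

Könemann, Sadeghian and Sanità [4] later found an error in the primal-dual algorithm of [3], and restored its consequences with a considerably more involved algorithm. Bateni, Hajiaghayi and Liaghat [5] gave a simpler prize-collecting algorithm, without the Lagrangian multiplier preserving guarantee of [4]. They also gave a trimming procedure that yields a $(1+\varepsilon,O(\varepsilon^{-2}\log n))$-approximation for BP, still starting from the linear program and the packing.

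Our final step, cutting a tree and keeping its best piece, is standard. It is related to the trimming in [2, 5], and Hajiaghayi and Yun [6, Appendix D.2] use a step of this kind for directed trees. Applied to the output of [3], it already removes the need for the partition in [1]. That route, however, keeps the linear program, the packing and the prize-collecting algorithm. Our contribution is to replace all three by Algorithm 1 and Lemmas 2–4.

The ingredients of Algorithm 1 also have precedents. Its merges use the spiders of Klein and Ravi [7]. Letting a component pay for its growth out of its profit is an idea of Goemans and Williamson [8]. The closest procedure is the prize-collecting algorithm of [5], which repeatedly either joins components near one vertex or abandons a component whose penalty is exhausted. Charging the optimum once per distance scale is familiar from online Steiner problems, with edge costs [9] and with node costs [10, 11].

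As for lower bounds, Kortsarz and Nutov [12] showed that BP has no $o(\log\log n)$-approximation unless NP has quasi-polynomial time algorithms.

## 2 Notation and Preliminaries

For $S\subseteq V$, write $c(S)$ and $\pi(S)$ for its total cost and profit. The *distance* $d(u,v)$ is the least total cost of the inner vertices of a $u$–$v$ path, with $d(v,v)=0$. For a set $C$, let $d(v,C)=\min_{u\in C}d(v,u)$. A path attaining this minimum is a *shortest path* from $v$ to $C$.

We keep only those vertices $v$ that have an $r$–$v$ path $R_v$ with $c(R_v)\le B$, endpoints included. This preserves every solution of cost at most $B$, and in particular the paths $R_v$ themselves. From now on $G$ and $n$ refer to the remaining graph. With $p=\max_v\pi(v)$, we have

$$p\le \mathrm{OPT}\le np. \tag{1}$$

If $B=0$ then $V$ is optimal, and if $p=0$ then $\{r\}$ is optimal. We therefore assume $B,p>0$. Let $L=\lceil\log_2 n\rceil+1$.

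**Lemma 1.** *Given a connected set $S$ and $\theta>0$, one can cover $S$ in polynomial time by at most $1+2c(S)/\theta$ connected subsets, called pieces, such that each piece $Q$ has a vertex $a$, its anchor, with $c(Q\setminus\{a\})\le\theta$.*

*Proof.* Let $T$ be a rooted spanning tree of $S$, and write $T_a$ for its subtree rooted at $a$. While $c(T)>\theta$, choose a deepest vertex $a$ with $c(T_a)>\theta/2$ and form a piece with anchor $a$ as follows.

- If $c(T_a\setminus\{a\})\le\theta$, the piece is $T_a$. Delete it from $T$.
- Otherwise, collect the subtrees rooted at the children of $a$, one at a time, until their total cost exceeds $\theta/2$. Each costs at most $\theta/2$, so the total is at most $\theta$. The piece consists of these subtrees and $a$. Delete the subtrees from $T$, but keep $a$.

Each step leaves a rooted tree, possibly empty, and removes cost more than $\theta/2$. Hence there are at most $\min\{|S|,\,2c(S)/\theta\}$ steps. Whatever remains costs at most $\theta$ and forms one last piece, with any anchor. □

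## 3 Finding a Good Cluster

Algorithm GROW maintains a family $\mathcal C$ of vertex sets, called *clusters*. It receives a multiplier $\lambda>0$ that converts profit into cost, and it runs in $L$ rounds. The *scale* $\theta$ starts at $B/2^{L-1}\le B/n$, doubles between rounds, and ends at $B$. At the current scale, define the *surplus* of a cluster $C$ and the family of clusters *near* a vertex $v$ by

$$s(C)=\lambda\pi(C)-c(C)-3\theta,\qquad N(v)=\{C\in\mathcal C : d(v,C)\le\theta\}.$$

The graph and its costs never change. In particular, paths may use the vertices of discarded clusters.

**Algorithm 1** GROW (multiplier $\lambda$)

```
1: 𝒞 ← { {v} : v ∈ V }
2: for θ = B/2^(L−1), ..., B/4, B/2, B do
3:     discard from 𝒞 every cluster of negative surplus
4:     while some v ∈ V has |N(v)| > 1 + c(v)/θ do
5:         replace all clusters of N(v) by a single cluster: the union of
           these clusters and a shortest path from v to each of them
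6: return 𝒞
```

A merge involves at least two clusters, so there are fewer than $n$ merges and GROW runs in polynomial time. The next lemma shows that merging never loses surplus.

**Lemma 2.** *The clusters are always connected and pairwise disjoint. If line 5 merges $C_1,\dots,C_j$ into $C$, then $s(C)\ge\sum_{i=1}^j s(C_i)$. Consequently, in each round all surpluses are non-negative once line 3 has been executed.*

*Proof.* The initial clusters are connected and disjoint. Suppose this holds before a merge at $v$. The new cluster $C$ is connected through $v$. Every vertex on the chosen paths is within distance $\theta$ of $v$, so any cluster meeting these paths belongs to $N(v)$ and takes part in the merge. Thus the clusters remain disjoint.

The condition in line 4 gives $j\ge2$ and $c(v)<(j-1)\theta$. The vertex $v$ and the inner vertices of the $j$ paths therefore cost at most

$$c(v)+j\theta\le(2j-1)\theta\le3(j-1)\theta .$$

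Hence $c(C)+3\theta\le\sum_i\bigl(c(C_i)+3\theta\bigr)$. Disjointness gives $\pi(C)\ge\sum_i\pi(C_i)$, and the bound on $s(C)$ follows. □

## 4 Clusters Meeting an Optimal Solution

We now show that, for a large enough multiplier, GROW does not discard everything. The reason is that a cheap connected set meets few clusters once no merge is possible.

**Lemma 3.** *At the end of the round with scale $\theta$, every connected set $T$ meets at most $1+3c(T)/\theta$ clusters.*

*Proof.* Apply Lemma 1 to $T$ and $\theta$, and let $A\subseteq T$ be the set of anchors. Every vertex of a piece is within distance $\theta$ of its anchor, so every cluster meeting $T$ lies in $N(a)$ for some $a\in A$. Since the while loop has stopped, the number of these clusters is at most

$$\sum_{a\in A}\Bigl(1+\frac{c(a)}{\theta}\Bigr)\le |A|+\frac{c(T)}{\theta}\le 1+\frac{3c(T)}{\theta}. \qquad\square$$

**Lemma 4.** *If $\lambda\cdot\mathrm{OPT}\ge12LB$, then* GROW$(\lambda)$ *returns at least one cluster, and every returned cluster $S$ satisfies $\lambda\pi(S)\ge c(S)+3B$.*

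*Proof.* Fix an optimal solution $T^*$ and follow the potential

$$\Phi=\sum_{C\in\mathcal C:\ C\cap T^*\ne\emptyset}s(C).$$

At the start of the first round the clusters are singletons and $\theta\le B/n$, so

$$\Phi=\lambda\cdot\mathrm{OPT}-c(T^*)-3\theta|T^*|\ge12LB-4B.$$

Three kinds of step can change $\Phi$.

1. *Discarding* removes only negative terms, so it does not decrease $\Phi$.
2. *Merging* does not decrease $\Phi$ either. By Lemma 2, the merged clusters have non-negative surpluses, and the new surplus is at least their sum. If any merged cluster meets $T^*$, so does the new one.
3. *Doubling* the scale from $\theta$ to $2\theta$ lowers each term by $3\theta$. By Lemma 3, $\Phi$ falls by at most $3\theta(1+3B/\theta)=3\theta+9B\le12B$.

The scale doubles $L-1$ times, so at the end $\Phi\ge12LB-4B-12(L-1)B>0$. Hence $\mathcal C$ is not empty. The last scale is $B$ and all final surpluses are non-negative, which is the stated inequality. □

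## 5 The Algorithm

### 5.1 Road Map

The cluster supplied by Lemma 4 may exceed the budget and need not contain the root. We cover it by pieces that cost at most $\varepsilon B$ apart from their anchors. A path from the root to an anchor costs at most $B$, anchor included, so every piece extends to a solution of cost at most $(1+\varepsilon)B$. To choose $\lambda$, we guess $\mathrm{OPT}$ within a factor of two.

### 5.2 Detailed Description

**Algorithm 2** BUDGET (instance of BP, parameter $\varepsilon$)

```
1: for P = p, 2p, 4p, ..., 2^(L−1) p do
2:     𝒞 ← GROW(12LB/P)
3:     if 𝒞 is not empty then
4:         take any S ∈ 𝒞 and cover it using Lemma 1 with θ = εB
5:         let Q be a most profitable piece, and let a be its anchor
6:         record the candidate Q ∪ R_a
7: return a most profitable candidate
```

**Theorem 1.** *For every instance of BP and every $\varepsilon\in(0,1]$, algorithm* BUDGET *finds in polynomial time a connected set containing $r$ with cost at most $(1+\varepsilon)B$ and profit at least $\varepsilon\,\mathrm{OPT}/(48L)$. This is a $(1+\varepsilon,O(\frac1\varepsilon\log n))$-approximate solution.*

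*Proof.* The algorithm calls GROW and the procedure of Lemma 1 at most $L$ times each, so it runs in polynomial time. Every candidate $Q\cup R_a$ is connected, contains $r$, and costs at most

$$c(R_a)+c(Q\setminus\{a\})\le B+\varepsilon B.$$

By (1) and $2^{L-1}\ge n$, some guess satisfies $P\le\mathrm{OPT}<2P$. For this guess, $\lambda=12LB/P$ meets the hypothesis of Lemma 4. Thus line 4 is reached, with a cluster $S$ such that $\lambda\pi(S)\ge c(S)+3B$. The number of pieces is at most

$$1+\frac{2c(S)}{\varepsilon B}\le\frac{2\,(c(S)+3B)}{\varepsilon B}\le\frac{2\lambda\,\pi(S)}{\varepsilon B}.$$

The pieces cover $S$, so the most profitable one satisfies

$$\pi(Q)\ge\frac{\varepsilon B}{2\lambda}=\frac{\varepsilon P}{24L}\ge\frac{\varepsilon\,\mathrm{OPT}}{48L}.$$

The returned candidate has at least this profit. □
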